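\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\rI}{\mathrm{I}}
\newcommand{\veps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ov}{\overline}
\newcommand{\liml}{\xrightarrow{\ \mathcal{L}\ }}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\begin{document}
\title[Adaptive tracking at unit roots]{Least squares adaptive tracking at unit roots: a deformed Dickey-Fuller law and an exact logarithm law}
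\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The classical limit theorems of least squares adaptive tracking exclude zeros of the input polynomial on the unit circle, and hence random walk disturbances. We allow such zeros, for controllable ARX models with known high frequency gain and no zero inside the circle. First, in any dimension, for zeros of any multiplicity and any bounded deterministic reference, we find the exact almost sure equivalent of the cumulative cost of learning. It is of order $\log n$. Next, for scalar models with simple zeros on the circle and zero reference, we find the limiting distribution of the estimated input polynomial at such a zero. The feedback of the estimation errors survives in the limit. It produces a one-parameter family of laws, which joins the Dickey-Fuller law to a mixed normal law. The estimator and its observed information have the Dickey-Fuller limit if and only if the zero is shared by the autoregressive polynomial. Finally, we obtain a closed-loop Durbin-Watson test for a unit root in the noise.
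\end{abstract}

\maketitle

\section{Introduction and Motivation}

The statistic of Durbin and Watson \cite{DW} is the classical tool for detecting serial correlation in regression errors. It was carried over to adaptive tracking by Bercu, Portier and V\'azquez \cite{BPV1}, who studied the process
\begin{equation}\label{BPV}
X_{n+1}=\sum_{k=1}^p\theta_kX_{n-k+1}+U_n+\veps_{n+1},\qquad \veps_{n+1}=\rho\veps_n+V_{n+1}
\end{equation}
for $0<|\rho|<1$. They later reached $\rho=0$ by exciting the control \cite{BPV2}. Their method is to apply the filter $1-\rho R$, where $R$ is the backward shift. This whitens the noise and leads to a particular case, with $B(z)=1-\rho z$, of the model
\begin{equation}\label{ARX}
A(R)X_{n+1}=B(R)U_n+V_{n+1},\qquad n\geq0.
\end{equation}
The restriction $|\rho|<1$ is thus an instance of the causality, or minimum phase, assumption of adaptive control: $\det B$ has no zero in the closed unit disc.

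Under this assumption, the least squares regulator of \AA str\"om and Wittenmark \cite{AW} is well understood. Guo and Chen \cite{GC} proved its stability and optimality. Guo \cite{Guo} established its logarithm law, and Bercu and V\'azquez \cite{BV} gave a multidimensional version together with a central limit theorem. Liu \cite{Liu} recently obtained such results for scalar models with unknown gain. However, causality excludes random walk and seasonal disturbances, as well as a plant as simple as the sampled double integrator.

For autoregressions without control, unit roots have an extensive theory, due in particular to Dickey and Fuller \cite{DF}, Lai and Wei \cite{LW}, Wei \cite{Wei}, and Chan and Wei \cite{CW}. Our aim is to develop its counterpart in adaptive tracking. The difficulty is that the controller injects its prediction error $\pi_n$ into the system. This error is of size $n^{-1/2}$, so a causal system forgets it. A unit root accumulates it, and the sum can be of order $\sqrt n$, like the accumulated noise.

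We obtain three results, for controllable models with $B(0)$ known and no zero of $\det B$ in the open unit disc.
\begin{enumerate}
\item For any bounded deterministic reference, we find the exact equivalent of $\sum_{k\le n}\pi_k\pi_k^t$. For the zero reference it is $(\delta+\sum m_j^2)\,\Gamma\log n$, where $\delta$ is the number of regressors, $\Gamma$ is the noise covariance, and the $m_j$ are the sizes of the Jordan blocks attached to the unit roots. This is the closed-loop analogue of Wei's formula \cite{Wei}.
\item For scalar models with simple unit roots and zero reference, we find the limiting distribution of the estimator at a unit root $\omega$ of $B$. It depends on $\gamma=A(\omega)/(A(\omega)-1)$, and the open-loop limit for the estimator and its information is valid only when $\gamma=0$. To our knowledge, this family of laws is new.
\item For the model \eqref{BPV}, the Durbin-Watson statistic gives a consistent test of $\rho=1$ against $|\rho|<1$, without any excitation.
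\end{enumerate}
We do not treat an unknown gain. Nor do we find the limiting distribution when $B^{-1}A$ has a pole on the circle and the model is multidimensional or has a multiple unit root.

Section 2 describes the regulator and the assumptions. Section 3 contains the almost sure results and Section 4 the limiting distributions. The Durbin-Watson test is in Section 5, and examples are in Section 6. The proofs are gathered in three appendices.

\section{Estimation and Adaptive Control}

In \eqref{ARX}, the vectors $X_n$, $U_n$, $V_n$ belong to $\dR^d$ and, with $p,q\geq1$,
$$A(z)=\rI-A_1z-\dots-A_pz^p,\qquad B(z)=\rI+B_1z+\dots+B_qz^q.$$
Throughout the paper, $(V_n)$ is a martingale difference sequence for a filtration $(\mathcal F_n)$. We assume that $\dE[V_{n+1}V_{n+1}^t|\mathcal F_n]=\Gamma$ for a deterministic positive definite $\Gamma$, and that $\dE[\|V_{n+1}\|^\alpha|\mathcal F_n]$ is bounded by a deterministic constant for some $\alpha>2$. When $d=1$ we write $\Gamma=\sigma^2$. All initial values are deterministic, and the reference trajectory $(x_n)$ is deterministic and bounded.

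Let $\delta=d(p+q)$ and
$$\vt^t=(A_1,\dots,A_p,B_1,\dots,B_q),\qquad \Phi_n^t=(X_n^t,\dots,X_{n-p+1}^t,U_{n-1}^t,\dots,U_{n-q}^t),$$
so that $X_{n+1}=\vt^t\Phi_n+U_n+V_{n+1}$. We use the estimator and the control of \cite{BPV1,BV} without modification:
\begin{equation}\label{LS}
\wh\vt_{n+1}=\wh\vt_n+S_n^{-1}\Phi_n\bigl(X_{n+1}-U_n-\wh\vt_n^{\,t}\Phi_n\bigr)^t,\qquad S_n=\rI+\sum_{k=0}^n\Phi_k\Phi_k^t,
\end{equation}
\begin{equation}\label{CONTROL}
U_n=x_{n+1}-\wh\vt_n^{\,t}\Phi_n.
\end{equation}
Put $\wt\vt_n=\wh\vt_n-\vt$ and $\pi_n=-\wt\vt_n^{\,t}\Phi_n$. Then $X_{n+1}=x_{n+1}+\pi_n+V_{n+1}$ and $U_n=x_{n+1}+\pi_n-\vt^t\Phi_n$, which gives
\begin{equation}\label{STATE}
\Phi_{n+1}=F\Phi_n+e_{n+1},\qquad e_{n+1}=GV_{n+1}+H(x_{n+1}+\pi_n).
\end{equation}
Here $G$ has the block $\rI$ in position $1$, $H$ has it in positions $1$ and $p+1$, and their other blocks vanish. The block rows $1$ and $p+1$ of $F$ are $0$ and $-\vt^t$, while its other block rows shift the coordinates. In particular, $\det(\rI-zF)=\det B(z)$. Our two assumptions are
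\begin{itemize}
\item[(H1)] $\det B(z)\neq0$ for $|z|<1$;
\item[(H2)] the matrix $(G,FG,\dots,F^{\delta-1}G)$ has rank $\delta$.
\end{itemize}

\begin{rem}\label{R-C}
(H2) is the usual controllability condition. For causal $B$, it says that the limiting matrix of \cite{BPV1,BV} is invertible. When $d=1$, a row vector annihilating all the $F^jG$ corresponds to a pair of polynomials with $\deg P<p$, $\deg Q<q$ and $PB+Q(A-1)=0$. Hence, if $B_q\neq0$, (H2) means that $A-1$ and $B$ are coprime.
\end{rem}

The \emph{ideal loop} is obtained by using $\vt$ instead of $\wh\vt_n$ in \eqref{CONTROL}, with the same noise and initial values. Its regressor $\Phi_n^\circ$ satisfies \eqref{STATE} with $\pi_n=0$. We denote by $S_n^\circ$ and $\wh\vt_n^{\,\circ}$ the quantities \eqref{LS} computed in this loop, and we put $\Sigma_n=\dE[S_n^\circ]$.

\section{Almost sure convergence}

With unit roots, $S_n/n$ no longer converges. The following lemma takes the place of that convergence.

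\begin{lem}\label{L-KEY}
Assume \textup{(H1)} and \textup{(H2)}. Then, almost surely,
$$\liminf_{n\to\infty}\frac{\lambda_{\min}(S_n)}{n}>0,\qquad \lim_{n\to\infty}\Phi_n^tS_{n-1}^{-1}\Phi_n=0,$$
and, for every $\epsilon>0$ and all large $n$,
\begin{equation}\label{SANDWICH}
n^{-\epsilon}\Sigma_n\leq S_n\leq n^{\epsilon}\Sigma_n.
\end{equation}
Moreover, $\log\det\Sigma_n$ is of exact order $\log n$.
\end{lem}

\begin{thm}\label{T-LOG}
Assume \textup{(H1)} and \textup{(H2)}. Then $\|\wh\vt_n-\vt\|^2=o(\log n/n)$ a.s. and
\begin{equation}\label{LOGLAW}
\lim_{n\to\infty}\frac1{\log\det\Sigma_n}\sum_{k=0}^n\pi_k\pi_k^t=\Gamma\qquad\text{a.s.}
\end{equation}
In particular, the tracking is optimal: $n^{-1}\sum_{k=1}^n(X_k-x_k)(X_k-x_k)^t\to\Gamma$ a.s.
\end{thm}

Let $m_1,m_2,\dots$ be the sizes of the complex Jordan blocks of $F$ whose eigenvalues have modulus one. When $d=1$, these are the multiplicities of the zeros of $B$ on the unit circle.

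\begin{cor}\label{C-LOG}
Assume \textup{(H1)} and \textup{(H2)}. Suppose either that $\sum_{k\leq n}\|x_k\|^2=\cO(n^\epsilon)$ for every $\epsilon>0$, or that $B^{-1}A$ has no pole on the unit circle. Then
$$\lim_{n\to\infty}\frac1{\log n}\sum_{k=0}^n\pi_k\pi_k^t=\Bigl(\delta+\sum_jm_j^2\Bigr)\Gamma\qquad\text{a.s.}$$
\end{cor}

\begin{proof}
These three results are proved in Appendix A.
\end{proof}

\section{Limiting distributions}

Suppose first that a causal plant is driven by a noise satisfying $D(R)\veps_n=V_n$. After filtering, $D$ is a common left factor of $A$ and $B$, so that $B^{-1}A$ has no pole on the circle. Adaptation is then negligible, whatever the dimension and the multiplicities.

\begin{thm}\label{T-IDEAL}
Assume \textup{(H1)}, \textup{(H2)} and that $B^{-1}A$ has no pole on the unit circle. Then, almost surely,
$$S_n^{-1/2}S_n^\circ S_n^{-1/2}=\rI+\cO\Bigl(\sqrt{\frac{\log n}n}\Bigr),\qquad S_{n-1}^{1/2}\bigl(\wh\vt_n-\wh\vt_n^{\,\circ}\bigr)=\cO\Bigl(\frac{\log n}{\sqrt n}\Bigr).$$
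\end{thm}

The situation changes when the zero belongs to the plant. Let $\beta$ be a real or complex Brownian motion, normalized by $\dE|\beta(s)|^2=s$. Let $\gamma$ be a complex number, taken real when $\beta$ is real. Define
\begin{equation}\label{DEFG}
\cG(s)=2\re\Bigl(\beta(s)-\gamma\int_0^s\frac{\beta(u)}u\,du\Bigr)
\end{equation}
and consider the ordinary differential equation
\begin{equation}\label{ODE}
y'(t)=t+\cG(y(t)),\qquad y(0)=0.
\end{equation}

\begin{lem}\label{L-LAW}
Almost surely, \eqref{ODE} has a unique nondecreasing solution on $[0,\infty)$. Put $T=y(1)$ and let $\mu_\gamma$ be the law of $(\beta(T)/T,\,T)$. Then $\mu_\gamma$ is weakly continuous in $\gamma$. Moreover, if $W$ is a Brownian motion of the same type as $\beta$, the following hold.
\begin{itemize}
\item[(i)] $\mu_0$ is the Dickey-Fuller law, that is, the law of
$$\Bigl(\frac{\int_0^1\ov W\,dW}{\int_0^1|W|^2dt},\ \int_0^1|W|^2dt\Bigr).$$
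\item[(ii)] For $\gamma=1$, $T$ has the law of $\int_0^1|W|^2dt$, while $\beta(T)/\sqrt T$ is independent of $T$ and has the Gaussian law of $\beta(1)$.
\item[(iii)] $\dP(\re\beta(T)<-1/2)>0$ if and only if $\gamma\neq0$. Hence $\mu_\gamma\neq\mu_0$ for all $\gamma\neq0$.
\end{itemize}
\end{lem}

Now let $d=1$ and let $\omega$ be a simple zero of $B$ with $|\omega|=1$. Denote by $\wh B_n$ the polynomial $B$ with coefficients taken from $\wh\vt_n$. The observed information on $B(\omega)$ is measured by
$$J_n=\bigl(v_\omega^*S_{n-1}^{-1}v_\omega\bigr)^{-1},\qquad v_\omega=(0,\dots,0,\omega,\omega^2,\dots,\omega^q)^t.$$

\begin{thm}\label{T-DF}
Let $d=1$ and $x_n=0$ for all $n$. Assume \textup{(H1)}, \textup{(H2)} and that all the zeros of $B$ on the unit circle are simple. Let $\omega$ be one of them. Then $A(\omega)\neq1$ and, with
$$\gamma=\frac{A(\omega)}{A(\omega)-1},\qquad \nu=\frac{\omega B'(\omega)}{1-A(\omega)},$$
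we have
\begin{equation}\label{DFLIMIT}
\Bigl(\frac{n\wh B_n(\omega)}{\nu},\ \frac{|\nu|^2J_n}{\sigma^2n^2}\Bigr)\liml\mu_\gamma,
\end{equation}
where $\beta$ is real if $\omega=\pm1$ and complex otherwise. This limit is the Dickey-Fuller law if and only if $A(\omega)=0$.
\end{thm}

The nuisance parameter $\gamma$ disappears if one samples up to a fixed amount of information, as Lai and Siegmund \cite{LS} did in open loop.

\begin{cor}\label{C-SEQ}
Under the assumptions of Theorem \ref{T-DF}, let $\tau_c=\inf\{n:J_n\geq c\}$. Then $\sqrt c\,\wh B_{\tau_c}(\omega)/\sigma\liml\beta(1)$ as $c\to\infty$.
\end{cor}

\begin{proof}
The results of this section are proved in Appendix B.
\end{proof}

\section{On the Durbin-Watson statistic}

We return to \eqref{BPV}. Put $\varphi_n=(X_n,\dots,X_{n-p+1})^t$ and take $\veps_0=X_0-U_{-1}-\theta^t\varphi_{-1}$. The filtered model is \eqref{ARX} with orders $(p+1,1)$ and
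$$A(z)=(1-\rho z)\Bigl(1-\sum_{k=1}^p\theta_kz^k\Bigr),\qquad B(z)=1-\rho z.$$
It satisfies (H1) for $|\rho|\leq1$. It satisfies (H2) for $\rho\neq0$, by Remark \ref{R-C}. Corollary \ref{C-LOG} shows that the constant of the logarithm law jumps from $p+2$, for $0<|\rho|<1$, to $p+3$ for $|\rho|=1$.

As in \cite{BPV1}, the original parameters are estimated by
$$\wh\rho_n=-\wh\vt_{n,p+2},\qquad \wh\theta_{n,k}=\sum_{i=1}^k\wh\rho_n^{\,k-i}\,\wh\vt_{n,i}-\wh\rho_n^{\,k},$$
and the Durbin-Watson statistic is
$$\wh D_n=\frac{\sum_{k=1}^n(\wh\veps_k-\wh\veps_{k-1})^2}{\sum_{k=0}^n\wh\veps_k^{\,2}},\qquad \wh\veps_k=X_k-U_{k-1}-\wh\theta_n^{\,t}\varphi_{k-1}.$$

\begin{thm}\label{T-DW}
Let $W$ be a real Brownian motion. If $\rho=1$, then
$$n\wh D_n\liml\Bigl(\int_0^1W^2dt\Bigr)^{-1}.$$
If moreover the reference is zero, then $n(\wh\rho_n-1)\liml\int_0^1W\,dW/\int_0^1W^2dt$. If $|\rho|<1$, the value $\rho=0$ included, then $n\wh D_n\to\infty$ in probability.
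\end{thm}

\begin{proof}
See Appendix C.
\end{proof}

Let $c_a$ be the quantile of order $a$ of $\int_0^1W^2dt$. The test that rejects $\rho=1$ when $n\wh D_n>1/c_a$ has asymptotic level $a$ and is consistent against every $|\rho|<1$. In open loop, this use of the Durbin-Watson statistic goes back to Sargan and Bhargava \cite{SB}.

\section{Examples}

Replace the noise equation in \eqref{BPV} by $D(R)\veps_n=V_n$. For $D(z)=(1-z)^m$, Corollary \ref{C-LOG} gives the constant $p+2m+m^2$. For the seasonal disturbance $D(z)=1-z^m$, it gives $p+3m$. In both cases the regulator only knows the orders, and Theorem \ref{T-IDEAL} applies.

Next, take the sampled double integrator with white equation noise and zero reference,
$$X_{n+1}=2X_n-X_{n-1}+U_n+U_{n-1}+V_{n+1}.$$
Here $\delta=3$, $\omega=-1$ and $A(\omega)=4$. Thus $\sum_{k\leq n}\pi_k^2\sim4\sigma^2\log n$ a.s., and \eqref{DFLIMIT} holds with $\nu=1/3$ and $\gamma=4/3$. The limit is not the Dickey-Fuller law. Among plants with $|A(\omega)|\to\infty$, we have $\gamma\to1$ and the limit approaches the mixed normal law of Lemma \ref{L-LAW}(ii).

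\appendix
\section{Proofs of the almost sure convergence results}

Matrix norms are Frobenius norms. The positive constants $c$ and $C$ may change from line to line, and may be random in almost sure bounds.

\subsection*{Standard facts}
Chow's strong law \cite[Theorems 2.17 and 2.18]{HH} shows that, for adapted vectors $w_k$, adapted scalars $0\leq t_k\leq1$ and $\epsilon>0$, almost surely
\begin{align}
\sum_{k\leq n}w_kV_{k+1}^t&=\cO\Bigl(1+\Bigl(\sum_{k\leq n}\|w_k\|^2\Bigr)^{1/2+\epsilon}\Bigr),\label{M1}\\
\sum_{k\leq n}t_k(V_{k+1}V_{k+1}^t-\Gamma)&=\cO(1)+o\Bigl(\sum_{k\leq n}t_k\Bigr).\label{M2}
\end{align}
By the Borel-Cantelli lemma, $\|V_n\|^2=\cO(n^b)$ a.s. for every $b>2/\alpha$.

We have $\wt\vt_n=S_{n-1}^{-1}M_n$, where $S_{-1}=\rI$ and $M_n=\wt\vt_0+\sum_{k=1}^n\Phi_{k-1}V_k^t$. Put
$$Q_n=M_n^tS_{n-1}^{-1}M_n,\quad g_n=\Phi_n^tS_{n-1}^{-1}\Phi_n,\quad f_n=\Phi_n^tS_n^{-1}\Phi_n,\quad P_n=\sum_{k=0}^n\|\pi_k\|^2.$$
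Then $1-f_n=(1+g_n)^{-1}=\det S_{n-1}/\det S_n$, so that $\sum_{k\leq n}f_k\leq\log\det S_n$. The rank-one inversion formula gives
\begin{equation}\label{REC}
Q_{n+1}=Q_n+f_nV_{n+1}V_{n+1}^t-(1-f_n)\bigl(\pi_n\pi_n^t+\pi_nV_{n+1}^t+V_{n+1}\pi_n^t\bigr).
\end{equation}
With \eqref{M1} and \eqref{M2}, this yields the classical relation (see \cite{Wei,Guo}): for $u\in\dR^d$, almost surely,
\begin{equation}\label{ENERGY}
u^tQ_{n+1}u+(1+o(1))\sum_{k\leq n}(1-f_k)(u^t\pi_k)^2=(u^t\Gamma u+o(1))\sum_{k\leq n}f_k+\cO(1).
\end{equation}

\subsection*{Differencing at lag $h$}
For $h\geq1$, write $\det(\rI-zF^h)=\sum_{i=0}^\delta c_i(h)z^i$. By (H1), $c_0(h)=1$ and $\sum_i|c_i(h)|\leq2^\delta$ for all $h$. The Cayley-Hamilton theorem for $F^h$ and \eqref{STATE} give, for $n\geq\delta h$,
\begin{equation}\label{CH}
\Psi_n(h):=\sum_{i=0}^\delta c_i(h)\Phi_{n-ih}=\sum_{j=0}^{\delta h-1}K_je_{n-j},\qquad K_j=\sum_{i:\,ih\leq j}c_i(h)F^{j-ih}.
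\end{equation}
Related uses of the characteristic polynomial, for systems without feedback, appear in \cite{LW,Ghai}.

Let $\Lambda_n=\sum_{j<n}F^j(F^j)^t\geq\rI$. Since $F^{j+\delta h}=-\sum_{i\geq1}c_i(h)F^{j+(\delta-i)h}$, the Cauchy-Schwarz inequality gives $\Lambda_{(\delta+1)h}\leq(1+4^\delta)\Lambda_{\delta h}$. As $(\Lambda_n)$ is nondecreasing, iteration provides $\kappa>0$ such that
\begin{equation}\label{DOUBLE}
\Lambda_n\leq C(n/h)^\kappa\Lambda_h,\qquad 1\leq h\leq n.
\end{equation}
Under (H2), $\sum_{j<\delta}F^jG\Gamma(F^jG)^t\geq c\,\rI$. Multiply on the left by $F^i$ and on the right by its transpose, sum over $0\le i\leq h-\delta$, and use \eqref{DOUBLE}. We get
\begin{equation}\label{GRAM}
c\Lambda_h\leq\sum_{j<h}F^jG\Gamma(F^jG)^t\leq C\Lambda_h,\qquad h\geq\delta.
\end{equation}
Put $\xi_k=\dE[\Phi_k^\circ]$ and $\Xi_n=\sum_{k\leq n}\xi_k\xi_k^t$. The middle term of \eqref{GRAM} is the covariance of $\Phi_h^\circ$. Hence, for large $n$,
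\begin{equation}\label{SIGMA}
c(\Xi_n+n\Lambda_n)\leq\Sigma_n\leq C(\Xi_n+n\Lambda_n).
\end{equation}

\begin{lem}\label{L-APRIORI}
Assume \textup{(H1)} only, and put $E_n=\max_{k\leq n}\|e_k\|$. For every $\eta>0$ there is $C_\eta$ such that, for large $n$,
\begin{equation}\label{LEV}
g_n\leq\eta\sqrt{g_n}+C_\eta E_n\|S_{n-1}^{-1}\Phi_n\|.
\end{equation}
Moreover, $P_n=\cO(n^b)$ a.s. for every $b>2/\alpha$.
\end{lem}

\begin{proof}
Average \eqref{CH} over the lags $h_l=(\delta+1)^l$, $1\leq l\leq N$:
$$\Phi_n=\frac1N\sum_{l=1}^N\Psi_n(h_l)-\frac1N\sum_{l=1}^N\sum_{i=1}^\delta c_i(h_l)\Phi_{n-ih_l}.$$
The first term has norm at most $C_NE_n$. In the second, the lags $ih_l$ are distinct and the squared coefficients add up to at most $4^\delta/N$. So, for every vector $v$,
$$|v^t\Phi_n|\leq C_NE_n\|v\|+2^\delta N^{-1/2}(v^tS_{n-1}v)^{1/2}.$$
Taking $v=S_{n-1}^{-1}\Phi_n$ and $N$ large proves \eqref{LEV}.

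We can now use the product argument of Guo and Chen \cite{GC}. Let $\Delta_k=\tr(S_{k-1}^{-1}-S_k^{-1})$. Then $\sum_k\Delta_k\leq\delta$ and $\|S_{k-1}^{-1}\Phi_k\|^2=(1+g_k)\Delta_k$, so \eqref{LEV} gives $1+g_k\leq C(1+\Delta_kE_k^2)$. Put $a_k=(1-f_k)\|\pi_k\|^2$. Since $\|F^j\|$ grows at most polynomially, \eqref{STATE} and \eqref{ENERGY} give
$$\sum_{k\leq n}a_k\leq C(1+\log\det S_n)\leq C\log(n+P_n).$$
For $k\leq n$, we have $E_k^2\leq C(n^b+P_{k-1})$ and $\|\pi_k\|^2=a_k(1+g_k)$. Therefore
$$n^b+P_k\leq(1+Ca_k\Delta_k)(n^b+P_{k-1})+Ca_k.$$
For any $\eta>0$, $1+Ca_k\Delta_k\leq\exp(\eta a_k+C\Delta_k/\eta)$. Iterating, we find that $P_n=\cO(n^b(n+P_n)^\epsilon)$ for every $\epsilon>0$. As $b>2/\alpha$ is arbitrary, the lemma follows.
\end{proof}

The next lemma shows that the feedback cannot cancel the noise on time scales shorter than $n/P_n$.

\begin{lem}\label{L-LOWER}
Assume \textup{(H1)} and \textup{(H2)}. Let $h_n=\delta$, or $h_n=\lfloor n^{1-\epsilon}\rfloor$ with $0<\epsilon<1$. If $h_nP_n=o(n)$ a.s., then almost surely $S_n\geq cn\Lambda_{h_n}$ for large $n$.
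\end{lem}

\begin{proof}
By monotonicity and \eqref{DOUBLE}, it is enough to let $n$ run through the powers of $2$. Along them, $\sum h_n/n<\infty$. Write $h=h_n$ and $\ov K_j=\Lambda_h^{-1/2}K_j$, with $\ov K_j=0$ outside $0\leq j<\delta h$. Since $\sum_jK_jK_j^t\leq\delta4^\delta\Lambda_{\delta h}\leq C\Lambda_h$,
\begin{equation}\label{KB}
\sum_j\|\ov K_j\|^2\leq C,\qquad\sum_j\|\ov K_j\|\leq C\sqrt h.
\end{equation}
Below, $k$ ranges from $\delta h$ to $n$. By \eqref{CH}, $\Lambda_h^{-1/2}\Psi_k(h)=Z_k+z_k+Z_k'$, where $z_k$ is deterministic and
$$Z_k=\sum_j\ov K_jGV_{k-j},\qquad Z_k'=\sum_j\ov K_jH\pi_{k-j-1}.$$

We first consider $\sum_kZ_kZ_k^t$. By \eqref{M2} and \eqref{KB}, the terms with equal noise indices contribute $n\sum_j\ov K_jG\Gamma(\ov K_jG)^t+o(n)$. This is at least $cn\rI$ by \eqref{GRAM}, because $K_j=F^j$ for $j<h$. Each entry of the remaining part has the form $\sum_{r<s\leq n}V_r^t\Theta_{rs}V_s$. The matrices $\Theta_{rs}$ are deterministic, vanish for $s-r\geq\delta h$, and satisfy
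$$\|\Theta_{rs}\|\leq C\sum_k\|\ov K_{k-r}\|\,\|\ov K_{k-s}\|\leq C.$$
Since the conditional covariance is constant, this entry has second moment at most $Cnh$. By the Borel-Cantelli lemma it is $o(n)$ a.s. Thus $\sum_kZ_kZ_k^t\geq cn\rI$.

Next, the coordinate sequences of $(z_k)$ span a deterministic space of dimension at most $\delta$. Let $(w_k^{i})_k$, indexed by $i$, form an orthonormal basis of it. For any unit vector $v$, projection on the orthogonal complement gives
$$\sum_k(v^tZ_k+v^tz_k)^2\geq\sum_k(v^tZ_k)^2-\sum_i\Bigl\|\sum_kw_k^iZ_k\Bigr\|^2.$$
By Young's convolution inequality and \eqref{KB}, the last term has expectation at most $Ch$, so it is $o(n)$ a.s.

Finally, Young's inequality also gives $\sum_k\|Z_k'\|^2\leq ChP_n=o(n)$. Altogether, $\sum_k\Psi_k(h)\Psi_k(h)^t\geq cn\Lambda_h$. By the definition of $\Psi_k(h)$, the left-hand side is at most $4^\delta S_n$.
\end{proof}

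\begin{proof}[Proof of Lemma \ref{L-KEY}]
Fix $2/\alpha<b<1$. By Lemma \ref{L-APRIORI}, Lemma \ref{L-LOWER} applies with $h_n=\delta$, so $S_n\geq cn\rI$. Then $\|S_{n-1}^{-1}\Phi_n\|^2\leq Cg_n/n$, while $E_n^2=\cO(n^b)$. Hence \eqref{LEV} gives $\limsup\sqrt{g_n}\leq\eta$ for all $\eta>0$, that is, $g_n\to0$. As $\log\det S_n=\cO(\log n)$, \eqref{ENERGY} now yields
\begin{equation}\label{PLOG}
P_n=\cO(\log n)\qquad\text{a.s.}
\end{equation}
So Lemma \ref{L-LOWER} applies with $h_n=\lfloor n^{1-\epsilon}\rfloor$ for every $\epsilon$. By \eqref{DOUBLE}, for every $\epsilon>0$ and large $n$,
\begin{equation}\label{LOWER}
S_n\geq n^{1-\epsilon}\Lambda_n.
\end{equation}

For the upper bound, write
$$\Phi_k-\xi_k=\sum_{j<k}F^jGV_{k-j}+\sum_{j<k}F^jH\pi_{k-j-1}$$
and note that $\sum_{j<n}\|\Lambda_n^{-1/2}F^j\|^2=\delta$. For $k\leq n$, after multiplication by $\Lambda_n^{-1/2}$, the first sum has bounded second moment and the second has squared norm at most $CP_n$. Markov's inequality along the powers of $2$, followed by \eqref{DOUBLE}, gives
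$$\Upsilon_n:=\sum_{k\leq n}(\Phi_k-\xi_k)(\Phi_k-\xi_k)^t\leq Cn(\log n)^2\Lambda_n\qquad\text{a.s.}$$
Now $S_n\leq\rI+2\Xi_n+2\Upsilon_n$ and $\Xi_n\leq2S_n+2\Upsilon_n$. Together with \eqref{SIGMA} and \eqref{LOWER}, this proves \eqref{SANDWICH}. Lastly, \eqref{SIGMA} implies $cn\rI\leq\Sigma_n\leq n^C\rI$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-LOG}]
Put $L_n=\log\det\Sigma_n$. By Lemma \ref{L-KEY}, $f_n\to0$ and $\sum_{k\leq n}f_k\sim\log\det S_n\sim L_n$. It is enough to prove that
\begin{equation}\label{QSMALL}
\tr Q_{n+1}=o(L_n)\qquad\text{a.s.}
\end{equation}
Indeed, \eqref{LOGLAW} then follows from \eqref{ENERGY} by polarization, optimality follows from \eqref{M1} and \eqref{M2}, and $\|\wt\vt_n\|^2\leq\tr Q_n/\lambda_{\min}(S_{n-1})$ gives the rate.

For a deterministic matrix $\Omega>0$, define $\ov Q_n$, $\ov f_n$ and $\ov\pi_n=-M_n^t(S_{n-1}+\Omega)^{-1}\Phi_n$ by adding $\Omega$ to every $S_k$. The algebraic identity \eqref{REC} still holds. With $w_k=(1-\ov f_k)\ov\pi_k$, it gives
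\begin{multline*}
\tr\ov Q_{n+1}\leq\|M_0\|^2+\tr\Gamma\sum_{k\leq n}\ov f_k+\sum_{k\leq n}\ov f_k\bigl(\|V_{k+1}\|^2-\tr\Gamma\bigr)\\
+\sum_{k\leq n}\bigl(-2w_k^tV_{k+1}-\|w_k\|^2\bigr).
\end{multline*}
Let $y\geq1$ and $r=\min(\alpha/2,2)$. Stop the second sum just before $\sum\ov f_k$ exceeds $y$. By Burkholder's inequality, its maximum has $r$-th moment at most $Cy$. For the third sum we use the inequality of Dubins and Savage \cite{DS}: a martingale $Z$ started at $0$ satisfies $\dP(\exists n:Z_n\geq y+c\langle Z\rangle_n)\leq(1+cy)^{-1}$. Finally, $\sum_{k\leq n}\ov f_k\leq\log\det(\rI+\Omega^{-1}S_n)$. So, outside an event of probability at most $Cy^{1-r}$, with $C$ independent of $\Omega$, we have for all $n$
\begin{equation}\label{IMPL}
\log\det(\rI+\Omega^{-1}S_n)\leq y\quad\Longrightarrow\quad\tr\ov Q_{n+1}\leq\|M_0\|^2+(\tr\Gamma+2)y.
\end{equation}

Fix $\epsilon>0$. Let $y_i=\epsilon(1+\epsilon)^i$ and $\mathcal N_i=\{n:(1+\epsilon)^i\leq L_n<(1+\epsilon)^{i+1}\}$. When $\mathcal N_i$ is not empty, put $\Omega_i=e^{-y_i}\Sigma_{\min\mathcal N_i}$. By Lemma \ref{L-KEY}, almost surely for large $i$ and $n\in\mathcal N_i$, we have $e^{-y_i}\Sigma_n\leq S_n\leq e^{y_i}\Sigma_n$. Consequently,
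$$\Omega_i\leq S_n,\qquad\log\det(\rI+\Omega_i^{-1}S_n)\leq\delta\log2+(2\delta+1)y_i\leq(2\delta+2)y_i.$$
The first inequality gives $Q_{n+1}\leq2\ov Q_{n+1}$ for $\Omega=\Omega_i$. Apply \eqref{IMPL} with $y=(2\delta+2)y_i$. As $\sum_iy_i^{1-r}<\infty$, we obtain
$$\limsup_{n\to\infty}\tr Q_{n+1}/L_n\leq4(\delta+1)(\tr\Gamma+2)\epsilon\qquad\text{a.s.},$$
which proves \eqref{QSMALL}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C-LOG}]
We have $\xi_k=F^k\Phi_0+\sum_{j<k}F^jHx_{k-j}$. In the first case, the Cauchy-Schwarz inequality gives $\|\Lambda_n^{-1/2}\xi_k\|^2\leq C(1+\sum_{j\leq n}\|x_j\|^2)$ for $k\leq n$. For the second case, note that the blocks of $F^jH$ are, up to shifts, the Taylor coefficients of $\rI$ and $B^{-1}A$. They then decay geometrically, so $\|\Lambda_n^{-1/2}\xi_k\|\leq C$. In both cases, \eqref{SIGMA} gives
$$L_n=\delta\log n+\log\det\Lambda_n+o(\log n).$$

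Replacing $F$ by a similar complex matrix, and transposes by adjoints, changes $\log\det\Lambda_n$ by $\cO(1)$. We may therefore treat the Jordan blocks separately. A stable block contributes $\cO(1)$. A block of size $m$ with $|\lambda|=1$ is similar to $\lambda\exp(N)$, where $N$ is the upper shift. With $D=\operatorname{diag}(n^{m-1},\dots,n,1)$, we have $\exp(jN)=D\exp(jN/n)D^{-1}$. For this block, $n^{-1}D^{-1}\Lambda_nD^{-1}$ thus converges to the Gram matrix in $L^2[0,1]$ of the functions $s^i/i!$, $0\le i<m$, which is invertible. So the block contributes $(m+m(m-1))\log n+\cO(1)=m^2\log n+\cO(1)$.
\end{proof}

\section{Proofs of the limiting distribution results}

\begin{proof}[Proof of Theorem \ref{T-IDEAL}]
We have $\Phi_k-\Phi_k^\circ=\sum_{j<k}F^jH\pi_{k-j-1}$, and $F^jH$ decays geometrically. By \eqref{PLOG}, $\sum_{k\leq n}\|\Phi_k-\Phi_k^\circ\|^2=\cO(\log n)$. Hence, for all $v$,
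$$\bigl|(v^tS_nv)^{1/2}-(v^tS_n^\circ v)^{1/2}\bigr|\leq C\|v\|\sqrt{\log n}.$$
As $S_n\geq cn\rI$, the first assertion follows. Let $M_n^\circ$ be the analogue of $M_n$ in the ideal loop. By \eqref{M1}, $M_n-M_n^\circ=\cO(\log n)$. Omitting indices,
$$S^{1/2}(\wh\vt-\wh\vt^{\,\circ})=S^{-1/2}M-(S^{-1/2}S^\circ S^{-1/2})^{-1}S^{-1/2}M^\circ.$$
Since $\|S^{-1/2}M\|^2=\tr Q_n=\cO(\log n)$, the second assertion follows from the first.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L-LAW}]
Equations like \eqref{ODE} occur in Lamperti-type time changes, and the comparison argument below is in the spirit of \cite{CPU,McC}. Let $\cG$ be any continuous function with $\cG(0)=0$ and $\cG(s)=o(s)$ at infinity. This holds a.s. for \eqref{DEFG}.

By Peano's theorem, $y'=\max(0,t+\cG(y))$ has a global solution with $y(0)=0$. On any interval where $t+\cG(y(t))<0$, $y$ is constant, so $t+\cG(y(t))$ increases. This quantity starts at $0$ and therefore never becomes negative. Hence $y$ is a nondecreasing solution of \eqref{ODE}.

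A nondecreasing solution cannot be constant on an interval, so it is strictly increasing. Let $y$ and $\wt y$ be two of them and let $\eta>0$. The function $y(t+\eta)-\wt y(t)$ is positive at $0$. At a first zero, its derivative would be $\eta>0$, which is impossible. Letting $\eta\to0$ and exchanging the roles gives $y=\wt y$. The same argument works on a bounded interval.

If $\cG_j\to\cG$ uniformly on $[0,T+1]$, the corresponding solutions, stopped at level $T+1$, are uniformly Lipschitz on $[0,1]$. By compactness and uniqueness they converge to $y$. So $T$ depends continuously on $\cG$, and $\mu_\gamma$ on $\gamma$.

(i) Put $y(t)=\int_0^t|W|^2du$. By the Dambis-Dubins-Schwarz theorem, or its conformal version, $\int_0^t\ov W\,dW=\beta(y(t))$ for a Brownian motion $\beta$. It\^o's formula gives $|W_t|^2=t+2\re\beta(y(t))$, which is \eqref{ODE} for $\gamma=0$. In particular, $\re\beta(T)\geq-1/2$.

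(ii) A covariance computation shows that $\wt\beta(s)=\beta(s)-\int_0^s\beta(u)u^{-1}du$ is a Brownian motion; this transform is studied in \cite{JY}. For $\gamma=1$ we have $\cG=2\re\wt\beta$. So $T$ is a stopping time for $\wt\beta$, with the same law as in (i). Since $d(\beta(s)/s)=d\wt\beta(s)/s$, we have $\beta(T)/T=-\int_T^\infty s^{-1}d\wt\beta(s)$. By the strong Markov property, given $T$, this is a centered Gaussian variable with variance $1/T$.

(iii) Let $\gamma\neq0$. The value $\beta(T)$ depends continuously on the path $\beta$ for the seminorms $\sup_{0<s\leq K}s^{-1/3}|\beta(s)|$. By the Cameron-Martin theorem, every smooth path vanishing near $0$ lies in the support of Wiener measure for these seminorms. It is therefore enough to find such a path, with $\cG$ bounded, for which $\re\beta(T)\leq-1$.

If $\gamma$ is not real, take a smooth real function $\phi$ vanishing near $0$ with $\phi(1/2)=-1$. Put $\beta=\phi+i(\phi\re\gamma-s\phi')/\im\gamma$. Then $\re(\gamma\beta)=s\phi'$, so $\cG=0$, $T=1/2$ and $\re\beta(T)=-1$.

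If $\gamma$ is real, any smooth $\cG\geq-1/8$ with compact support in $(0,1/4)$ is produced by the path
$$\beta(s)=\frac{\cG(s)}2+\frac\gamma2\,s^\gamma\int_0^s\frac{\cG(u)}{u^{1+\gamma}}\,du.$$
From \eqref{ODE}, $3/8\leq T\leq3/4$. When $\gamma<0$, take $\cG\geq0$ large. When $\gamma>0$, take $\cG\leq0$ equal to $-1/8$ on $[\eta,1/8]$, with $\eta$ small. In both cases $\beta(T)$ is as negative as we wish.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-DF}]
We write $a_n\prec n^s$ when $\|a_n\|=\cO(n^{s+\epsilon})$ a.s. for every $\epsilon>0$. Put $\lambda=\ov\omega$.

\smallskip\noindent\emph{Step 1: the critical mode.}
Write $B(z)=(1-\lambda z)B_\omega(z)$ and $A(z)=A(\omega)+(1-\lambda z)A_\omega(z)$. The expression $B_\omega(R)U_{n-1}-A_\omega(R)X_n$ is a nonzero linear form in $\Phi_n$. By \eqref{ARX},
$$(1-\lambda R)\bigl(B_\omega(R)U_n-A_\omega(R)X_{n+1}\bigr)=(A(\omega)-1)V_{n+1}+A(\omega)\pi_n,$$
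identically in $\Phi_n$, $V_{n+1}$ and $\pi_n$. So this form is a left eigenvector of $F$ for $\lambda$, and its value on $G$ is $A(\omega)-1$. By (H2), $A(\omega)\neq1$. Dividing by $A(\omega)-1$, we obtain a row vector $\ell$ with $\ell F=\lambda\ell$ such that $Y_n=\ell\Phi_n$ satisfies
\begin{equation}\label{MODE}
Y_{n+1}=\lambda Y_n+V_{n+1}+\gamma\pi_n.
\end{equation}
Also $Fv_\omega=\lambda v_\omega$ and $\ell v_\omega=\omega B_\omega(\omega)/(A(\omega)-1)=\omega\nu$. Put $r=v_\omega/(\omega\nu)$. Then
\begin{equation}\label{BHAT}
\ell r=1,\qquad\wh B_n(\omega)=\wt\vt_n^{\,t}v_\omega=\nu\omega\,\wt\vt_n^{\,t}r.
\end{equation}
Define
$$I_n=\ell S_{n-1}\ell^*=I_0+\sum_{k<n}|Y_k|^2,\qquad N_n=\omega M_n^t\ell^*=N_0+\sum_{k<n}\omega\ov Y_kV_{k+1}.$$
Since $\ell\Lambda_n\ell^*=n\|\ell\|^2$, \eqref{LOWER} gives $1/I_n\prec n^{-2}$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{RATIO}
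1\leq I_{n+1}/I_n\leq1+g_n\longrightarrow1\qquad\text{a.s.}
\end{equation}

\smallskip\noindent\emph{Step 2: separation from the other modes.}
As the unit roots are simple, $F^j$ is a finite sum of terms $\lambda_i^j\Pi_i$ with $|\lambda_i|=1$, plus a geometrically small term. Hence \eqref{STATE}, \eqref{M1} and \eqref{PLOG} give $\Phi_n\prec n^{1/2}$. In turn, $\sum_{k<n}\Phi_ke_{k+1}^t\prec n$ and $\sum_{k\leq n}\|e_k\|^2\prec n$. Expanding $\Phi_{k+1}\Phi_{k+1}^t$ by \eqref{STATE} and summing, we find $S_{n-1}-FS_{n-1}F^t\prec n$. Multiplication by $\ell^*$ gives
$$(\rI-\omega F)S_{n-1}\ell^*\prec n.$$
The kernel of $\rI-\omega F$ is spanned by $r$, so this matrix is injective on the kernel of $\ell$. Therefore
\begin{equation}\label{SEP}
S_{n-1}\ell^*=I_nr+u_n\qquad\text{with}\qquad u_n\prec n.
\end{equation}
Multiply \eqref{SEP} by $\omega\wt\vt_n^{\,t}/I_n$. As $\wt\vt_n\prec n^{-1/2}$,
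\begin{equation}\label{EST}
\omega\wt\vt_n^{\,t}r-N_n/I_n\prec n^{-3/2}.
\end{equation}
Multiply it instead by $r^*S_{n-1}^{-1}$ and put $\chi_n=I_nr^*S_{n-1}^{-1}r$. We get
$$|1-\chi_n|^2\leq\chi_n\,u_n^*S_{n-1}^{-1}u_n/I_n=o(\chi_n).$$
So $\chi_n\to1$, which means that
\begin{equation}\label{JI}
|\nu|^2J_n\sim I_n\qquad\text{a.s.}
\end{equation}

\smallskip\noindent\emph{Step 3: a closed equation for the information.}
By \eqref{SEP}, $\Phi_k\ov Y_k=|Y_k|^2r+u_{k+1}-u_k$. Hence
\begin{equation}\label{CROSS}
\sum_{k<n}\ov Y_k\pi_k=-\sum_{k<n}|Y_k|^2\,\wt\vt_k^{\,t}r-\sum_{k<n}\wt\vt_k^{\,t}(u_{k+1}-u_k).
\end{equation}
By Abel summation and \eqref{LS}, the last sum equals
$$\wt\vt_n^{\,t}u_n-\wt\vt_0^{\,t}u_0-\sum_{k<n}w_k(V_{k+1}+\pi_k),\qquad w_k=u_{k+1}^tS_k^{-1}\Phi_k.$$
Here $w_k$ is $\mathcal F_k$-measurable and $|w_k|^2\leq f_k\|u_{k+1}\|^2/\lambda_{\min}(S_k)$, so $\sum_{k<n}|w_k|^2\prec n$. By \eqref{M1} and \eqref{PLOG}, the last sum in \eqref{CROSS} is $\prec n^{1/2}$. Inserting \eqref{EST} in the other sum also makes an error $\prec n^{1/2}$. On the other hand, \eqref{MODE} gives
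$$|Y_{k+1}|^2-|Y_k|^2=2\re\bigl(\omega\ov Y_k(V_{k+1}+\gamma\pi_k)\bigr)+|V_{k+1}+\gamma\pi_k|^2.$$
Summing over $k<n$, we obtain the key relation
\begin{equation}\label{CLOSED}
I_{n+1}-I_n=\sigma^2n+2\re\Bigl(N_n-\gamma\sum_{k<n}\frac{N_k}{I_k}(I_{k+1}-I_k)\Bigr)+o(n)\qquad\text{a.s.}
\end{equation}

\smallskip\noindent\emph{Step 4: the information as a clock.}
For a given $n$, put $s_k=I_k/(\sigma n)^2$ and
$$\beta_n(s)=\frac1{\sigma^2n}\Bigl(N_0+\sum_{k\geq0}\omega\ov Y_kV_{k+1}\mathbf 1_{\{s_{k+1}\leq s\}}\Bigr).$$
Thus $\beta_n=N_k/(\sigma^2n)$ on $[s_k,s_{k+1})$. As $s_{k+1}$ is $\mathcal F_k$-measurable, this is a stopped martingale array. By \eqref{RATIO} and $I_k\to\infty$, the mesh of $(s_k)$ on bounded intervals tends to $0$ a.s. So the sum of the conditional variances tends to $s$. The sum of the conditional moments of order $\alpha$ is at most $C\sum_{s_{k+1}\leq s}(s_{k+1}-s_k)^{\alpha/2}$, which tends to $0$.

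If $\omega=\pm1$, $\beta_n$ is real. Otherwise $\ov\ell r=0$, because $\ov\ell$ is a left eigenvector for $\ov\lambda\neq\lambda$. Then \eqref{SEP} gives $\sum_{j<k}\ov Y_j^{\,2}=\ov\ell(u_k-u_0)=o(I_k)$, so the real and imaginary parts of $\beta_n$ have asymptotically equal brackets and vanishing cross bracket. In both cases, the martingale functional central limit theorem \cite[Theorem VIII.3.33]{JS} shows that $\beta_n$ converges in law to $\beta$, locally uniformly.

Let $\psi_n(s)=s_k$ on $[s_k,s_{k+1})$, and
$$\cG_n(s)=2\re\Bigl(\beta_n(s)-\gamma\int_{s_0}^{s\vee s_0}\frac{\beta_n(u)}{\psi_n(u)}\,du\Bigr).$$
By \eqref{RATIO}, $u/\psi_n(u)$ is at most $1+\sup_kg_k<\infty$. It tends a.s. to $1$ uniformly on $[\eta,\infty)$, for every $\eta>0$. Moreover, $\dE|\beta_n(u)|^2\leq Cu$ for $u\geq s_0$, so
$$\dE\int_{s_0}^\eta\frac{|\beta_n(u)|}{u}\,du\leq C\sqrt\eta.$$
The contribution of a neighborhood of $0$ is thus uniformly small in probability. Hence $(\beta_n,\cG_n)$ converges in law to $(\beta,\cG)$, locally uniformly.

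\smallskip\noindent\emph{Step 5: passage to the limit.}
Dividing \eqref{CLOSED} at time $k$ by $\sigma^2n$, we get
\begin{equation}\label{EULER}
n(s_{k+1}-s_k)=k/n+\cG_n(s_k)+o(1)
\end{equation}
almost surely, uniformly in $k\leq n$. Put $y_n(t)=s_{\lfloor nt\rfloor}$ for $0\leq t\leq1$. If $y_n(1)>K$, summing \eqref{EULER} up to the first passage above $K$ gives $\sup_{[0,K]}|\cG_n|\geq K-1-o(1)$. By scaling, $\sup_{[0,K]}|\cG|$ has the law of $\sqrt K\sup_{[0,1]}|\cG|$. So $y_n(1)$ is tight. By \eqref{EULER} again, $(y_n)$ is tight with continuous limit points.

In any joint limit point $(\beta,\cG,y)$ of $(\beta_n,\cG_n,y_n)$, the function $y$ is nondecreasing and solves \eqref{ODE} on $[0,1]$. By uniqueness, it is the solution of Lemma \ref{L-LAW}. Consequently,
$$\Bigl(\frac{N_n}{\sigma^2n},\frac{I_n}{\sigma^2n^2}\Bigr)=\bigl(\beta_n(y_n(1)),y_n(1)\bigr)\liml(\beta(T),T).$$
As $T>0$, \eqref{DFLIMIT} follows from \eqref{BHAT}, \eqref{EST} and \eqref{JI}. The last assertion of the theorem follows from parts (i) and (iii) of Lemma \ref{L-LAW}.
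\end{proof}

\begin{proof}[Proof of Corollary \ref{C-SEQ}]
Take $n=\lfloor|\nu|\sqrt c/\sigma\rfloor$ in Step 4. By \eqref{RATIO} and \eqref{JI}, $s_{\tau_c}\to1$ a.s. Since $I_k\prec k^2$, the error in \eqref{EST} at time $k$ is $o(I_k^{-1/2})$. Therefore
$$\frac{\sqrt c}{\sigma}\wh B_{\tau_c}(\omega)=(1+o(1))\frac{\nu}{|\nu|}\beta_n(s_{\tau_c})+o(1).$$
This converges in law to $\nu\beta(1)/|\nu|$, which has the law of $\beta(1)$.
\end{proof}

\section{Proof of the Durbin-Watson statistic results}

\begin{proof}[Proof of Theorem \ref{T-DW}]
We have $\wh\veps_k=\veps_k-(\wh\theta_n-\theta)^t\varphi_{k-1}$. For every $|\rho|\leq1$, Lemma \ref{L-APRIORI} gives $P_n=o(n)$, and hence $\sum_{k\leq n}\|\varphi_k\|^2=\cO(n)$ a.s.

Let $\rho=1$. The polynomial map defining $\wh\theta_n$ sends $\vt$ to $\theta$. By Theorem \ref{T-LOG}, $\wh\theta_n\to\theta$, so $\sum_{k\leq n}(\wh\veps_k-\veps_k)^2=o(n)$ a.s. Since $\veps_k-\veps_{k-1}=V_k$, the numerator of $\wh D_n$ is a.s. equivalent to $\sigma^2n$. By the functional central limit theorem, its denominator divided by $n^2$ converges in law to $\sigma^2\int_0^1W^2dt$. This proves the first assertion. The second is Theorem \ref{T-DF} with $\omega=1$, $\gamma=0$, $\nu=-1$ and $\wh B_n(1)=1-\wh\rho_n$.

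Now let $|\rho|<1$. We do not use consistency, because (H2) fails at $\rho=0$. Put $v_n^t=(1,(\theta-\wh\theta_n)^t)$. For $k>p+1$,
$$\wh\veps_k-\wh\veps_{k-1}=v_n^t(\zeta_k+\zeta_k'+\zeta_k''),$$
where $(\zeta_k')$ is bounded and deterministic, $\sum_{k\leq n}\|\zeta_k''\|^2\leq CP_n=o(n)$, and
$$\zeta_k^t=(\veps_k-\veps_{k-1},\,V_{k-1}-V_{k-2},\dots,V_{k-p}-V_{k-p-1}).$$
Up to a geometrically small term, $(\zeta_k)$ is a stable linear filter of $(V_k)$. Thus $n^{-1}\sum_k\zeta_k(\zeta_k')^t\to0$ in probability, and $n^{-1}\sum_k\zeta_k\zeta_k^t$ converges in probability to the stationary covariance matrix. This matrix is positive definite, since the most recent innovations in the coordinates of $\zeta_k$ are $V_k,\dots,V_{k-p}$, each with coefficient one. So the numerator of $\wh D_n$ is at least $cn\|v_n\|^2$ with probability tending to one. Its denominator is at most
$$\|v_n\|^2\sum_{k\leq n}\bigl(\veps_k^2+\|\varphi_{k-1}\|^2\bigr)=\cO(n\|v_n\|^2)\qquad\text{a.s.}$$
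Hence $1/\wh D_n$ is bounded in probability, and $n\wh D_n\to\infty$ in probability.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AW} K. J. \AA str\"om and B. Wittenmark. On self tuning regulators. Automatica 9, 185--199, 1973.
\bibitem{BPV1} B. Bercu, B. Portier and V. V\'azquez. On the asymptotic behavior of the Durbin-Watson statistic for ARX processes in adaptive tracking. Int. J. Adapt. Control Signal Process. 28, 2014. arXiv:1204.4677.
\bibitem{BPV2} B. Bercu, B. Portier and V. V\'azquez. A Durbin-Watson serial correlation test for ARX processes via excited adaptive tracking. arXiv:1407.3940, 2014.
\bibitem{BV} B. Bercu and V. V\'azquez. A new concept of strong controllability via the Schur complement for ARX models in adaptive tracking. Automatica 46, 1799--1805, 2010.
\bibitem{CPU} M. E. Caballero, J. L. P\'erez Garmendia and G. Uribe Bravo. A Lamperti-type representation of continuous-state branching processes with immigration. Ann. Probab. 41, 1585--1627, 2013.
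\bibitem{CW} N. H. Chan and C. Z. Wei. Limiting distributions of least squares estimates of unstable autoregressive processes. Ann. Statist. 16, 367--401, 1988.
\bibitem{DF} D. A. Dickey and W. A. Fuller. Distribution of the estimators for autoregressive time series with a unit root. J. Amer. Statist. Assoc. 74, 427--431, 1979.
\bibitem{DS} L. E. Dubins and L. J. Savage. A Tchebycheff-like inequality for stochastic processes. Proc. Nat. Acad. Sci. USA 53, 274--275, 1965.
\bibitem{DW} J. Durbin and G. S. Watson. Testing for serial correlation in least squares regression I. Biometrika 37, 409--428, 1950.
\bibitem{Ghai} U. Ghai, H. Lee, K. Singh, C. Zhang and Y. Zhang. No-regret prediction in marginally stable systems. Conference on Learning Theory, 2020.
\bibitem{Guo} L. Guo. Convergence and logarithm laws of self-tuning regulators. Automatica 31, 435--450, 1995.
\bibitem{GC} L. Guo and H. F. Chen. The \AA str\"om-Wittenmark self-tuning regulator revisited and ELS-based adaptive trackers. IEEE Trans. Automat. Control 36, 802--812, 1991.
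\bibitem{HH} P. Hall and C. C. Heyde. Martingale Limit Theory and Its Application. Academic Press, 1980.
\bibitem{JS} J. Jacod and A. N. Shiryaev. Limit Theorems for Stochastic Processes, 2nd edition. Springer, 2003.
\bibitem{JY} T. Jeulin and M. Yor. Filtration des ponts browniens et \'equations diff\'erentielles stochastiques lin\'eaires. S\'eminaire de Probabilit\'es XXIV, 227--265, 1990.
\bibitem{LS} T. L. Lai and D. Siegmund. Fixed accuracy estimation of an autoregressive parameter. Ann. Statist. 11, 478--485, 1983.
\bibitem{LW} T. L. Lai and C. Z. Wei. Asymptotic properties of general autoregressive models and strong consistency of least-squares estimates of their parameters. J. Multivariate Anal. 13, 1--23, 1983.
\bibitem{Liu} Z. Liu. Control and identification in least-squares self-tuning regulation with unknown input gain. arXiv:2609.11831, 2026.
\bibitem{McC} R. McCrickerd. On spatially irregular ordinary differential equations and a pathwise volatility modelling framework. PhD thesis, Imperial College London, 2021.
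\bibitem{SB} J. D. Sargan and A. Bhargava. Testing residuals from least squares regression for being generated by the Gaussian random walk. Econometrica 51, 153--174, 1983.
\bibitem{Wei} C. Z. Wei. Adaptive prediction by least squares predictors in stochastic regression models with applications to time series. Ann. Statist. 15, 1667--1682, 1987.
\end{thebibliography}
\end{document}
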